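# TWO-STAGE ROBUST OPTIMIZATION WITH SEPARABLE CONVEX RECOURSE AND STATE-SPACE REPRESENTABLE UNCERTAINTY: A SHORT PROOF OF MINOUX'S THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns convex two-stage robust problems with a separable recourse cost, in which the uncertain right-hand side ranges over the paths of a layered graph. Minoux showed that they are polynomially solvable when values and subgradients of the data can be computed in polynomial time. We give a shorter argument, based on the classical device of node potentials: one telescoping sum shows that the robust problem is a deterministic convex program with linearly many variables and constraints. This yields exact solutions for rational polyhedral data, and $\varepsilon$-optimal solutions for general convex data over a polytope, in time polynomial in the input size and $\log(1/\varepsilon)$. When the affine pieces of the data are listed, the problem is a single linear program of polynomial size and the ellipsoid method is not needed.

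**Keywords.** Robust optimization, Node potentials, Compact formulations.

**Mathematics Subject Classification.** 90C47, 90C25.

## 1. INTRODUCTION

We consider two-stage robust problems with uncertain right-hand sides, in which decisions are taken in the following order:

- (i) a vector $x$ is chosen in a polyhedron $X\subset\mathbb R^n$, at cost $f(x)$;
- (ii) a scenario $b$ in a set $\mathcal B\subset\mathbb R^m$ is revealed, and the recourse $y=g(x)-b$ is applied, at cost $\sum_i\psi_i(y_i)$.

Minimizing the worst-case cost is the problem

$$
(P')\qquad \min_{x\in X}\ \varphi(x),\qquad \varphi(x)=f(x)+\max_{b\in\mathcal B}\ \sum_{i=1}^m\psi_i\big(g_i(x)-b_i\big).
$$

The functions $f,g_i,\psi_i$ are real-valued and convex, and for each $i$ either $g_i$ is affine or $\psi_i$ is nondecreasing. The main result of Minoux [9, Sect. 3.3] is that $(P')$ is polynomially solvable when $\mathcal B$ is *state-space representable*, that is, when its elements are read along the paths of a layered graph. The difficulty is that there may be exponentially many paths.

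The proof in [9] treats $\varphi$ as a black box and has three steps. A longest-path algorithm evaluates $\varphi$. A subgradient formula is then established for a maximum of sums of composite functions, with a discussion of the signs of the multipliers. Finally, the equivalence of separation and optimization [3] deals with the exponentially many scenarios. This last step is used even when the data are explicit piecewise affine functions.

Here a single elementary statement, Proposition 3.1, removes the scenarios from the problem. No worst case is computed, and no maximum, sum or composition is differentiated. What remains is a small deterministic program, each constraint of which involves at most one of the given functions.

Section 2 credits the origin of the method and recalls the facts needed on deterministic optimization. Section 3 contains the precise statement and the proof. Section 4 writes out the resulting linear program for the energy model of [9].

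## 2. RELATED WORK AND CLASSICAL RESULTS

### 2.1. NODE POTENTIALS IN ROBUST OPTIMIZATION

Bounding the lengths of all paths by one inequality per arc is a classical idea, familiar from project scheduling. Martin [8] developed the general principle of turning a separation procedure into a compact formulation.

The closest earlier work known to us is that of Guillaume, Kasperski and Zieliński [5]. They obtain linear programs for production planning under budgeted demand uncertainty by dualizing a longest-path problem. Related constructions appear in robust vehicle routing [10], in robust project scheduling [2], and in bilevel optimization over decision diagrams [7]. The use of an auxiliary variable to split a monotone convex composition is also standard (see *e.g.* [1]).

We claim neither device as new. Our contribution is the observation that together they prove the theorem of [9] for its whole class of nonlinear problems, without any duality theorem.

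### 2.2. DETERMINISTIC OPTIMIZATION

Let $K\subset\mathbb R^N$ be nonempty, closed and convex. A *separation routine* for $K$ takes a rational point $w$, and either confirms that $w\in K$ or returns a rational linear inequality valid on $K$ and violated by $w$. Given such a routine running in polynomial time, the following facts hold for the minimization of a rational linear function over $K$.

- **(F1)** [4, Thm. 6.4.9] Suppose that $K$ is a polyhedron definable by inequalities of encoding length at most a given $\sigma$. Then a minimizer can be found, or unboundedness detected, in time polynomial in $N$, $\sigma$ and the encoding length of the objective. If the inequalities are listed, this is ordinary linear programming [6].
- **(F2)** [3, Thm. 3.1] Suppose that $K$ lies between two given balls with rational center $w_0$ and rational radii $0<r\le R$. Then an $\varepsilon$-optimal point of $K$ can be found in time polynomial in the encoding lengths of $w_0,r,R,\varepsilon$ and the objective.

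The algorithm in [3] returns a point $w$ within a prescribed distance $\delta$ of $K$. The form (F2) follows on replacing $w$ by $(rw+\delta w_0)/(r+\delta)$, which belongs to $K$ and is within $\delta R/r$ of $w$.

Neither fact involves uncertainty. Every proof of the theorem needs a result of this kind, since for $\psi=0$ problem $(P')$ is already the minimization of an arbitrary convex function over a polyhedron.

## 3. A SHORT PROOF OF POLYNOMIAL SOLVABILITY

### 3.1. PROBLEM FORMULATION

Let $G=[V,U]$ be a directed graph whose nodes are partitioned into layers $V_0=\{s\},V_1,\dots,V_m$, every arc going from one layer to the next. Each node $k\ne s$ carries a value $v(k)$. The uncertainty set is

$$
\mathcal B=\big\{(v(j_1),\dots,v(j_m)) : (s,j_1,\dots,j_m)\text{ is a path of }G\big\}.
$$

We assume that $X$ and $\mathcal B$ are nonempty. Nodes that cannot be reached from $s$ are deleted, which leaves $\mathcal B$ unchanged. We write $I$ for the set of indices $i$ such that $g_i$ is not affine, so that $\psi_i$ is nondecreasing for $i\in I$.

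The values $v(k)$, the linear system defining $X$ and the affine functions $g_i$ are rational and given explicitly. Following the convention of [9, Sect. 3.1], we assume that the value and a subgradient of each of $f,g_i,\psi_i$ can be computed in polynomial time at any rational point.

A function is called *polyhedral* if it is the maximum of finitely many rational affine functions, its *pieces*, each of encoding length at most a given $\sigma$. The pieces need not be listed, and may be exponentially many. The *input size* is $n+|U|$ plus the encoding length of the data, plus $\sigma$ in the polyhedral case.

### 3.2. ELIMINATION OF THE SCENARIOS

Introduce a variable $z$, a variable $p_j$ for each node $j$, and a variable $u_i$ for each $i\in I$. For $i\notin I$, the symbol $u_i$ simply abbreviates the affine expression $g_i(x)$. Let $(Q)$ be the problem of minimizing $z$ subject to $x\in X$ and

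$$
\begin{aligned}
f(x)&\le p_s, && &&(3.1)\\
g_i(x)&\le u_i &&(i\in I), &&(3.2)\\
\psi_i\big(u_i-v(k)\big)&\le p_k-p_j &&\big((j,k)\in U,\ k\in V_i\big), &&(3.3)\\
p_k&\le z &&(k\in V_m). &&(3.4)
\end{aligned}
$$

This program has $n+\mathcal O(|U|)$ variables, and $\mathcal O(|U|)$ constraints besides those of $X$.

**Proposition 3.1.** *We have $\varphi(x)\le z$ if and only if (3.1)–(3.4) hold for some $u$ and $p$.*

*Proof.* Suppose that the constraints hold, and let $b$ be the scenario of a path $(s=j_0,j_1,\dots,j_m)$. For every $i$ we have $\psi_i(g_i(x)-b_i)\le\psi_i(u_i-b_i)$, by monotonicity if $i\in I$ and trivially otherwise. Summing (3.3) along the path gives

$$
f(x)+\sum_{i=1}^m\psi_i\big(g_i(x)-b_i\big)\ \le\ p_s+\sum_{i=1}^m\big(p_{j_i}-p_{j_{i-1}}\big)\ =\ p_{j_m}\ \le\ z .
$$

Hence $\varphi(x)\le z$.

Conversely, suppose that $\varphi(x)\le z$. Put $u=g(x)$, regard the left-hand side of (3.3) as the length of the arc $(j,k)$, and let $p_k$ be $f(x)$ plus the greatest length of a path from $s$ to $k$. Then (3.1) and (3.2) are equalities. Constraint (3.3) holds because a longest path to $j$, followed by $(j,k)$, is a path to $k$. Constraint (3.4) holds because $\max_{k\in V_m}p_k=\varphi(x)$. □

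### 3.3. POLYNOMIAL SOLVABILITY

It only remains to apply the deterministic facts of Section 2.2 to $(Q)$. The result is stated in [9] without specifying the accuracy of the solution, so we give both the exact and the approximate form.

**Theorem 3.2** (Minoux [9]). *Let $f,g_i,\psi_i$ be convex, with $g_i$ affine or $\psi_i$ nondecreasing for each $i$, and let the data of $(P')$ be given as in Section 3.1.*

- (i) *If these functions are polyhedral, then $(P')$ can be solved exactly, or found to be unbounded, in polynomial time. If their pieces are listed, one linear program of polynomial size suffices.*
- (ii) *For general convex functions, bounded $X$ and $0<\varepsilon<1$, one can find $x\in X$ and $z$ with $\varphi(x)\le z\le\min_X\varphi+\varepsilon$, in time polynomial in the input size and $\log(1/\varepsilon)$.*

*Proof.* By Proposition 3.1 it suffices to solve $(Q)$. Write $w$ for its vector of variables. Each constraint is either linear or of the form $h(A(w))\le\ell(w)$, where $A$ and $\ell$ are affine and $h$ is one of the given functions. The feasible set is therefore closed and convex.

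It is separated by checking the constraints one by one. If $h(A(w))>\ell(w)$, we replace $h$ in that constraint by its supporting affine function at $A(w)$, which the input supplies.

(i) Each constraint amounts to one linear inequality, of polynomial encoding length, for each piece of $h$. Thus (F1) applies.

(ii) We need only exhibit the two balls required by (F2). By linear programming, we may express $x$ in coordinates on the affine hull of $X$ and find a ball contained in $X$ (see [11]). Let $M$ bound all $|v(k)|$, as well as $|f|$ and all $|g_i|$ on $X$. Let $L$ bound all $|\psi_i|$ on $[-2M-1,\,2M+1]$. Such bounds are computable in polynomial time: on an $\ell_1$-ball centered at $0$, a convex function $h$ lies between $2h(0)-H$ and $H$, where $H$ is its largest value at a vertex.

Put $a_i=M+i(L+1)$, and restrict the variables other than $x$ to absolute value at most $a_{m+1}+1$. The feasible set becomes bounded. The optimum is unchanged, since the points constructed in Proposition 3.1 with $z=\varphi(x)$ satisfy these bounds. Moreover, every $x\in X$ is feasible together with any

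$$
u_i\in[M,M+1]\ \ (i\in I),\qquad p_j\in[a_i,a_i+1]\ \ (j\in V_i),\qquad z\in[a_{m+1},a_{m+1}+1],
$$

because then $p_k-p_j\ge L$ on every arc. So the feasible set contains the product of $X$ with a unit cube, and (F2) applies. □

Exact solvability also holds if $\varphi$ alone is assumed polyhedral. This follows from (ii) by the usual rounding argument, recalled in the Appendix.

## 4. APPLICATION TO MULTI-PERIOD ENERGY MANAGEMENT

In the model of [9, Sect. 4], $x_t$ is the power produced in period $t=1,\dots,T$, and the polytope $X$ expresses capacity and ramping limits. The production cost in period $t$ is an explicit maximum of affine functions, $\max_r\,(c_{tr}x_t+e_{tr})$. The values $v(k)$, $k\in V_t$, are the possible loads. A shortage is bought at unit price $\alpha_t$, and a surplus is sold at unit price $\beta_t<\alpha_t$. Hence $g(x)=x$ and $\psi_t(y)=\max\{-\alpha_ty,\,-\beta_ty\}$.

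With a variable $q_t$ for each production cost, Proposition 3.1 shows that the robust problem is the linear program

$$
\begin{cases}
\text{Minimize } z\\
\text{s.t.:}\\
q_t\ge c_{tr}x_t+e_{tr} & (\text{all } t,r)\\
p_s\ge q_1+\dots+q_T\\
p_k-p_j\ge\alpha_t\,\big(v(k)-x_t\big) & ((j,k)\in U,\ k\in V_t)\\
p_k-p_j\ge\beta_t\,\big(v(k)-x_t\big) & ((j,k)\in U,\ k\in V_t)\\
z\ge p_k & (k\in V_T)\\
x\in X.
\end{cases}
$$

It has $2T+|V|+1$ variables and two inequalities per arc. In [9] the same problem is solved by constraint generation. We have not compared the two methods numerically, and make no claim about their relative speed.

## CONCLUSIONS

For separable convex recourse costs, the tractability of state-space representable uncertainty comes down to one fact: inequalities imposed on the arcs add up along every path. This replaces both the worst-case algorithm and the subgradient computation of the original proof. For explicit piecewise affine data, the only outside result needed is the polynomiality of linear programming. The ellipsoid method is still used for other data, as it is in the absence of uncertainty.

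## APPENDIX: ROUNDING WHEN ONLY THE OBJECTIVE IS POLYHEDRAL

Suppose that $\varphi$ agrees on $X$ with a polyhedral function, although $f,g_i,\psi_i$ may not be polyhedral. An exact solution is then obtained from Theorem 3.2(ii) by the standard perturbation and rounding method (*cf.* [3, 11]).

Assume first that $X$ is bounded, and let $E=\{(z,x):x\in X,\ z\ge\varphi(x)\}$. Cramer's rule provides an integer $D\ge1$, of polynomial encoding length, bounding the absolute values of the numerators and denominators of all vertex coordinates of $E$. Put

$$
\theta=\frac1{8D^3},\qquad \gamma=\frac{\theta^n}{2D^2},\qquad \varepsilon=\gamma\theta .
$$

Two distinct vertices differ by at least $D^{-2}$ in the first coordinate where they differ, and by at most $2D$ in each later one. The objective $z+\sum_{l=1}^n\theta^lx_l$ therefore orders the vertices lexicographically, with gaps of at least $\theta^n(D^{-2}-4D\theta)=\gamma$. In particular, its unique minimizer $(z^*,x^*)$ solves $(P')$.

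Theorem 3.2(ii), applied with $f(x)+\sum_l\theta^lx_l$ in place of $f(x)$, yields a point of $E$ that is $\varepsilon$-optimal for this objective. Write it as a convex combination of vertices plus $\tau(1,0,\dots,0)$, with $\tau\ge0$. Then $\tau\le\varepsilon$, and the vertices other than $(z^*,x^*)$ have total weight at most $\varepsilon/\gamma=\theta$. Each coordinate is thus within $2D\theta+\varepsilon<1/(2D^2)$ of that of $(z^*,x^*)$, which continued fractions recover exactly in polynomial time.

If $X$ is unbounded, Cramer's rule gives $\rho>0$ of polynomial encoding length such that $X\cap[-\rho,\rho]^n$ is nonempty and contains an optimal solution whenever one exists. Solve the problem with the radii $\rho$ and $2\rho$. The optimal value is a convex nonincreasing function of the radius. If the two values agree, it is constant from $\rho$ on, and the solution found is optimal. Otherwise no optimal solution exists, and the polyhedral problem $(P')$ is unbounded.
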